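# How much data can dreaming save? A critical sleeping time for Hebbian networks at small load under correlated noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Learning and Dreaming network of Aquaro et al. infers $K$ random archetypes from $M$ noisy examples of each, and sleep was found to reduce the required $M$ by up to about 90%. That calculation assumes independently corrupted pixels. We keep the network and the single-pixel quality $r$, allow any dependence among the pixels of an example, and determine the order of the largest possible saving. Retrieval means an extensive free-energy barrier. At small load $K/N$ and any inverse temperature $\beta>1$ there is an explicit critical sleeping time $t_c(\beta)$, with $t_c(\infty)=1$. At fixed $r$, the worst-case dataset size is of order $K$ for $t\le t_c$ and is bounded for $t>t_c$. Thus sleep can shrink the dataset by a factor of order $K$, and by no more. Random occlusions attain this factor. For many large occluding patches, at zero temperature and vanishing load, the fraction saved is exactly $\min\{1,2t/(1+t)\}$. After a long enough sleep, a bounded number of examples gives energy barriers at every load below one, whatever the correlations.

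## 1 Introduction

Training data are expensive, whereas off-line processing of what has already been learnt requires no new observations. Aquaro, Alemanno, Kanter, Durante, Agliari and Barra [1, 2] introduced a model in which the two resources can be compared. Their Learning and Dreaming (LaD) network combines supervised Hebbian learning [3] with the dreaming kernel of [4, 5]. In their replica-symmetric solution the dataset enters through one number, the entropy $\rho=(1-r^2)/(Mr^2)$, and sleep raises the largest tolerable $\rho$ by a factor of up to about ten. How large can this factor be?

Two lines of work bear on the question. The first refines the theory of these couplings. The dreaming kernel has been identified with ridge regression [6], its spectrum has been computed [7], and its capacity has been estimated by random duality [8]. Related rules for noisy examples are analyzed in [9, 10]. In the solvable datasets of these works, pixels are drawn or corrupted independently.

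The second line concerns correlated *patterns*. They are known to impair Hebb's rule [11], and the pseudo-inverse is the classical remedy [12]. Dreaming algorithms also perform well on them numerically [13, 14].

Here the archetypes stay independent and the correlations are in the *noise*, as happens with occlusions or backgrounds. Such noise can be averaged out by more examples or suppressed by sleep, so the two resources compete directly. At small load we prove that, in the worst case, a network that sleeps for a time $t\le t_c$ needs the total entropy $K\rho$ to be bounded. A network that sleeps longer only needs $\rho$ to be small. To our knowledge, neither this transition nor a saving that grows with the network size has been established before.

The proofs make no replica-symmetric assumption. We study barriers in the spirit of Newman [15], and show that the worst case over all noise laws reduces to the mean-field Ising model in a bimodal random field [16].

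Sec. 2.1 gives the definitions, Sec. 2.2 the worst-case behavior and Sec. 2.3 the dataset savings. Sec. 3 discusses the scope of the results. The proofs are in Appendices A–F.

## 2 The LaD model with correlated noise

We first specify the dataset and the cost function. We then restrict the statistical pressure to a given Mattis magnetization, and read off retrieval from the shape of the resulting function.

### 2.1 The LaD network: definitions and generalities

#### 2.1.1 Dataset and cost function

On $\mathbb R^N$ we use $\langle v,w\rangle=N^{-1}\sum_iv_iw_i$ and its norm $\|v\|$. On $\mathbb R^K$ we use the Euclidean norm $|u|$. The archetypes $\xi^1,\dots,\xi^K$ are independent and uniform in $\{-1,1\}^N$, and form the columns of a matrix $\Xi$.

**Definition 1.** A *channel of quality* $r\in(0,1)$ is any conditional law of $\eta\in\{-1,1\}^N$ given $\xi$ such that $\mathbb E[\eta\mid\xi]=r\xi$. Given $\Xi$, the examples $\eta^{\mu,a}$, for $\mu\le K$ and $a\le M$, are independent outputs of the channel with inputs $\xi^\mu$.

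Every pixel is thus correct with probability $(1+r)/2$, as in [1]. Only the independence between pixels has been dropped.

**Definition 2.** Let $L$ divide $N$, and split the sites into $L$ equal intervals, called patches. The *$L$-patch channel* treats the patches independently. With probability $r$ a patch is copied. Otherwise it is painted entirely $+1$ or entirely $-1$, with equal probabilities.

The choice $L=N$ is the channel of [1].

**Definition 3.** Let $\Gamma=r^2+(1-r^2)/M$. Let $X$ have columns $x^\mu=(M\sqrt\Gamma)^{-1}\sum_a\eta^{\mu,a}$, and put $\mathcal C=X^TX/N$. The LaD cost function [1] at sleeping time $t$ is
$$
\mathcal H(\sigma)=-\frac N2\langle\sigma,J_t\sigma\rangle,\qquad J_t=\frac1N\,X\,\frac{1+t}{1+t\mathcal C}\,X^T,\qquad\sigma\in\{-1,1\}^N .
$$
The matrix $J_\infty$ is the orthogonal projector onto the span of the $x^\mu$.

#### 2.1.2 Control parameters and order parameter

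The control parameters are $\beta$, $K/N$, $t$ and $\rho$. By symmetry we study $\xi:=\xi^1$, with order parameter $m(\sigma)=\langle\xi,\sigma\rangle$. We call its possible values *grid values*. For $\beta>1$ let $m_*$ be the positive solution of $m=\tanh\beta m$, with $m_*=1$ at $\beta=\infty$. Let $[m_*]$ be a nearest grid value.

**Definition 4.** The restricted pressure, in units of energy, is
$$
\mathcal A(m)=\frac1{\beta N}\log\sum_{\sigma:\,m(\sigma)=m}e^{-\beta\mathcal H(\sigma)} .
$$
At $\beta=\infty$ it is the maximum of $-\mathcal H/N$ over the same configurations. The archetype is

- *$\delta$-retrieved with barrier $b$* if $\mathcal A([m_*])\ge\mathcal A(m)+b$ for all grid values with $\delta\le|m-m_*|\le2\delta$;
- *$\delta$-lost* if $\mathcal A(m')>\mathcal A(m)$ for all grid values with $0\le m'\le m-\delta$.

The first condition gives a stable or metastable retrieval state. The second says that, at resolution $\delta$, the free energy decreases all the way to zero magnetization.

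### 2.2 The LaD network: worst-case scenario

#### 2.2.1 The critical sleeping time

**Definition 5.** For $1<\beta<\infty$ put
$$
\lambda_c(\beta)=\inf_{y>0}\frac{y^2}{\beta\log\left[1+(1-m_*^2)\sinh^2y\right]},
$$
and put $\lambda_c(\infty)=2$. The *critical sleeping time* is $t_c=1/(\lambda_c-1)$.

Lemma 1 shows that $0<t_c<\infty$. For example, $t_c(\infty)=1$ and $t_c(2)\approx1.08$.

**Theorem 1.** *Fix $\beta\in(1,\infty]$ and $t\in[0,\infty]$. For every sufficiently small $\delta>0$ and every $\varepsilon>0$ there are $b,c>0$ and an integer $L$, depending only on $\beta,t,\delta,\varepsilon$, with the following property. Let $N\ge1/c$ and $K\le cN$, and let $M$ and $r$ be arbitrary. Each statement below holds with probability at least $1-\varepsilon$.*

1. *If $t>t_c$ and $\rho\le c$, then for any given channel the archetype is $\delta$-retrieved with barrier $b$.*
2. *If $K\rho\le c$, then for any given channel the archetype is $\delta$-retrieved with barrier $b$.*
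3. *If $t\le t_c$, $\min(K,K\rho)\ge1/c$ and $L$ divides $N$, then for the $L$-patch channel the archetype is $\delta$-lost.*

*For $t=0$, statement 3 holds for all $K\le N$.*

*Proof.* See Appendices A–C. ∎

**Remark 1.** The value $t_c(\infty)=1$ has a simple explanation. Occlusions add up over the $K$ classes and give $J_0$ eigenvalues of order $K\rho/L$ along the patches. Sleep caps all eigenvalues at $\lambda=1+1/t$. Painting a fraction $s$ of the patches of $\xi$ then gives energy per neuron close to $-[(1-s)^2+\lambda s]/2$. This initially rises exactly when $\lambda<2$. Statement 1 says that no other noise opens an easier way out.

#### 2.2.2 High load and relaxation

The independence from $K$ persists at every load below one.

**Theorem 2.** *Fix $\alpha<1$. For every sufficiently small $f>0$ there are $b>0$ and $t_0<\infty$, and for every $\varepsilon>0$ there is $c>0$, with the following property. Let $N\ge1/c$, $K\le\alpha N$, $t\in[t_0,\infty]$ and $\rho\le c$. For any channel, with probability at least $1-\varepsilon$, every $\sigma$ at Hamming distance $\lfloor fN\rfloor$ from $\xi$ satisfies $\mathcal H(\sigma)\ge\mathcal H(\xi)+bN$.*

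*Proof.* See Appendix D. ∎

A barrier alone does not show that a corrupted input is cleaned. For that we consider the parallel dynamics, in which the new spins are independent with means $\tanh\beta(J_t\sigma)_i$. Define
$$
\theta(h)=\sup_{y>0}\frac{\sinh2y}{y(\cosh2y+\cosh2h)},\qquad\lambda_d=\frac1{\beta\,\theta(\beta m_*)},\qquad t_d=\frac1{\lambda_d-1}.
$$
By Lemma 1, $t_c\le t_d<\infty$.

**Theorem 3.** *Fix $1<\beta<\infty$ and $t>t_d$. There is $m_0<1$, and for every $\varepsilon>0$ there are $c>0$ and an integer $n$, with the following property. Let $N\ge1/c$, $K\le cN$ and $\rho\le c$. For any channel, with probability at least $1-\varepsilon$ over the dataset, every input with $m(\sigma)\ge m_0$ satisfies, after $n$ updates,*
$$
\|J_t\sigma^{(n)}-m_*\xi\|\le\varepsilon
$$
*with probability at least $1-\varepsilon$ over the dynamics.*

*Proof.* See Appendix E. ∎

The signs of the local fields therefore reproduce the archetype outside a fraction $\varepsilon^2/m_*^2$ of the sites. The errors in the input may be placed adversarially.

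### 2.3 The LaD network: dataset savings

Fix $\beta$, a small $\delta$, $\varepsilon<1/2$ and a small $b$ as in Theorem 1. For a given channel, let $M_c(t)$ be the least number of examples per archetype from which on $\delta$-retrieval with barrier $b$ has probability at least $1-\varepsilon$.

**Corollary 1.** *Fix $t$, let $c$ be small enough, and let $1/c\le K\le cN$, with $N$ divisible by the relevant values of $L$. Put $u=(1-r^2)/r^2$. Then*
$$
cKu\le\sup_{\rm channels}M_c(t)\le\lceil Ku/c\rceil\quad\text{if }t\le t_c,\qquad\sup_{\rm channels}M_c(t)\le\lceil u/c\rceil\quad\text{if }t>t_c .
$$
*In particular, for fixed $r$ and $t>t_c$, the largest value of $M_c(0)/M_c(t)$ over all channels is of order $K$.*

*Proof.* Insert $\rho=u/M$ in Theorem 1. For $2\delta<m_*$ and large $N$, the archetype cannot be both retrieved and lost. For the last assertion use also $M_c(t)\ge1$. ∎

At zero temperature, where the savings of [1] are computed, the whole saving curve of the patch channel can be found.

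**Theorem 4.** *Let $\beta=\infty$, and fix $t\in[0,\infty)$, $r\in(0,1)$ and $\kappa>0$. Consider the $L$-patch channel with $L\to\infty$, $L^2=o(K)$, $K=o(N)$ and $M=(\kappa+o(1))K/L$. Put*
$$
\kappa_c(t)=\frac{1-r}{2r^2}\cdot\frac{\max(1-t,0)}{1+t}.
$$
*The following hold with probability tending to one.*

1. *If $\kappa>\kappa_c(t)$, then for every sufficiently small fixed $\delta$ the archetype is $\delta$-retrieved with a barrier $b>0$ independent of $N$.*
2. *If $\kappa\le\kappa_c(t)$, a path of single spin flips leads from $\xi$ to magnetization $o(1)$, and along it $\mathcal H(\sigma)\le\mathcal H(\xi)-\frac N2(1-m(\sigma))^2+o(N)$.*

*The fraction of the dataset saved is therefore*
$$
1-\frac{\kappa_c(t)}{\kappa_c(0)}=\min\Big\{1,\frac{2t}{1+t}\Big\}.
$$

*Proof.* See Appendix F. ∎

## 3 Conclusions

- **On the model.** With correlated noise, the awake network may need a number of examples per archetype proportional to the number of archetypes. At small load a finite sleep removes this dependence, and $t_c$ is the exact threshold.
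- **On the method.** Statement 1 of Theorem 1 uses nothing about $x^2,\dots,x^K$ except their independence from $\xi$. It therefore also protects an archetype against repeated or corrupted classes.
- **On the scope.** The larger saving comes from a larger class of noise, and does not alter the figures of [1] for independent pixels. The lower bound concerns the LaD couplings and is not information-theoretic: by Hoeffding's inequality, majority voting recovers all archetypes from $O(r^{-2}\log N)$ examples each.
- **What remains open.** We have not determined the critical time at loads that are not small, and we do not claim that $t_d$ is sharp.

## A The limiting pressure

Let $1<\beta<\infty$ and $\lambda\ge1$. Write $\mathcal S(m)$ for the entropy of a spin with mean $m$, and $h_*=\beta m_*$. Define
$$
\ell(h,y)=\tfrac12\log[4\cosh(h+y)\cosh(h-y)]=\log2+\tfrac12\log(\cosh^2h+\sinh^2y),
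$$
$$
\Psi(h)=\max_y\Big[\ell(h,y)-\frac{y^2}{2\beta\lambda}\Big],\qquad G_\lambda(m)=\frac1\beta\inf_h[\Psi(h)-hm],
$$
$$
\varphi_\lambda(m)=\frac{m^2}2+G_\lambda(m),\qquad\varphi_0(m)=\frac{m^2}2+\frac{\mathcal S(m)}\beta .
$$
Here $\Psi$ is the pressure of the random-field Curie–Weiss model. The function $\varphi_0$ has its unique maximum on $[0,1]$ at $m_*$. We will use
$$
\partial_h\ell=\frac{\sinh2h}{\cosh2h+\cosh2y},\qquad\partial_y\ell=\frac{\sinh2y}{\cosh2h+\cosh2y}.\tag{A.1}
$$

Put
$$
\tilde G(m)=\max_{|\tau|\le1-|m|}\Big[\frac{\lambda\tau^2}2+\frac{\mathcal S(m+\tau)+\mathcal S(m-\tau)}{2\beta}\Big].\tag{A.2}
$$
The identities $\beta\lambda\tau^2/2=\max_y[y\tau-y^2/(2\beta\lambda)]$ and $\max_v[xv+\mathcal S(v)]=\log2\cosh x$ give $\Psi(h)=\max_m[hm+\beta\tilde G(m)]$. Hence $G_\lambda$ is the concave envelope of $\tilde G$ on $[-1,1]$. It is even and continuous, and
$$
0\le G_\lambda(m)-\lambda(1-|m|)/2\le\beta^{-1}\log2.\tag{A.3}
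$$
At $\beta=\infty$ we accordingly set $G_\lambda=\lambda(1-|m|)/2$ and $\varphi_0=m^2/2$.

**Lemma 1.**

(a) *For $1<\beta<\infty$ we have $1<\lambda_d\le\lambda_c<\infty$.*

(b) *If $1\le\lambda<\lambda_c$, then $\varphi_\lambda(m)<\varphi_0(m_*)$ for all $m\ne m_*$ close enough to $m_*$.*

(c) *If $\lambda\ge\lambda_c$, then $\varphi_\lambda$ is strictly decreasing on $[0,1]$.*

*Proof.* At $\beta=\infty$, (b) and (c) follow from $\varphi_\lambda=[m^2+\lambda(1-m)]/2$. Let $\beta<\infty$.

(a) With $\phi(x)=\tanh x-x/\beta$,
$$
\partial_y\ell(h_*,y)-y/\beta=\tfrac12[\phi(y+h_*)+\phi(y-h_*)].
$$
For $0<y\le h_*$ the first term is negative and the second is nonpositive. For $y>h_*$, concavity of $\phi$ on $[0,\infty)$ bounds the right side by $\phi(y)<0$. The ratio $\partial_y\ell(h_*,y)/y$ tends to $1-m_*^2<1/\beta$ at $0$ and to $0$ at infinity. Hence $\theta(h_*)<1/\beta$, that is, $\lambda_d>1$. Integration gives $\ell(h_*,y)-\ell(h_*,0)\le\theta(h_*)y^2/2$, so $\lambda_c\ge\lambda_d$.

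For the other two parts, note that $y=0$ attains $\Psi(h)$ if and only if
$$
\lambda\le\hat\lambda(h):=\inf_{y>0}\frac{y^2}{\beta\log(1+\sinh^2y/\cosh^2h)} .
$$
The ratio extends continuously to $y=0$, with value $\cosh^2h/\beta$. It increases strictly in $h\ge0$ and is at least $y/(2\beta)$. So $\hat\lambda$ increases continuously and strictly from $1/\beta$ to $\infty$, and $\hat\lambda(h_*)=\lambda_c$. Define $h_c>0$ by $\hat\lambda(h_c)=\lambda$.

(b) Here $h_c<h_*$. We have $\Psi(h)\ge\log2\cosh h$, with equality for $h\ge h_c$. Therefore $\varphi_\lambda=\varphi_0$ on $[\tanh h_c,1]$, which is a neighborhood of $m_*$.

(c) Here $h_c\ge h_*$. Let $m\in(0,1)$, and let $h$ minimize $\Psi(h)-hm$. A minimizer exists because $\Psi(h)\ge|h|$. Wherever $G_\lambda$ is differentiable, $\varphi_\lambda'(m)=m-h/\beta$. So it suffices to prove $\beta m<h$ for $m\ne m_*$.

By Danskin's theorem, $m$ is a convex combination of the values $\partial_h\ell(h,y)$ at maximizers $y\ge0$. In particular $h>0$. If $h\ge h_c$, then $\beta m\le\beta\tanh h\le h$, and equality forces $m=m_*$.

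If $h<h_c$, every such maximizer is positive and satisfies $\partial_y\ell=y/(\beta\lambda)$. With the increasing function $T(x)=\sinh(2x)/x$, (A.1) gives
$$
\frac{\beta\,\partial_h\ell(h,y)}h=\frac{T(h)}{\lambda T(y)} .
$$
Take $h'\in(h,h_c)$ with a maximizer $y'>0$. Since $\partial_h\partial_y\ell<0$ in the positive quadrant, $y'\le y$. Using the same identity at $h'$,
$$
\frac{T(h)}{\lambda T(y)}\le\frac{T(h)}{T(h')}\cdot\frac{T(h')}{\lambda T(y')}\le\frac{T(h)}{T(h')}\cdot\frac{\beta\tanh h'}{h'} .
$$
As $h'\uparrow h_c$, the right side tends to a limit at most $T(h)/T(h_c)<1$. Hence $\beta m<h$. ∎

## B Three estimates

We use Hoeffding's inequality, and the fact that a $d$-dimensional ball of radius $R$ has a $\gamma$-net with at most $(1+2R/\gamma)^d$ points. We also use three published facts about independent uniform signs.

- **(F1)** [17, Theorem 5.39]. With probability at least $1-2e^{-cs^2}$, the singular values of an $n\times K$ sign matrix lie within $C\sqrt K+s$ of $\sqrt n$. The constants are absolute.
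- **(F2)** [18, Theorem 1.1]. For $\alpha'<1$ there is $c>0$ such that, for large $n$ and $K\le\alpha'n$, its least singular value is at least $c\sqrt n$ with probability at least $1-e^{-cn}$.
- **(F3)** Hanson–Wright [19]. For a fixed orthogonal projector $Q$, we have $\mathbb P(\xi^TQ\xi\le\frac12\operatorname{Tr}Q)\le2e^{-c\operatorname{Tr}Q}$, with $c$ absolute.

For a subspace $W$ with orthogonal projector $P_W$, put
$$
G_W(m)=\frac1{\beta N}\log\sum_{\sigma:\,m(\sigma)=m}\exp\big(\beta\lambda N\|P_W\sigma\|^2/2\big).
$$
Let $V$ be the space of vectors that are constant on each of the $L$ patches. The first lemma shows that $V$ is asymptotically the worst subspace of small dimension.

**Lemma 2.** *Fix $\beta\in(1,\infty]$, $\lambda\ge1$ and $\gamma>0$. There are $c_0>0$ and $L_0$ such that each bound below holds on the whole grid with probability tending to one as $N\to\infty$, uniformly in $W$ and $L$.*

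(a) *If $W$ is independent of $\xi$ and $\dim W\le c_0N$, then $G_W\le G_\lambda+\gamma$.*

(b) *If $L\ge L_0$, then $G_V\ge G_\lambda-\gamma$.*

*Proof.* Passing from $\beta$ to $\infty$ changes $G_W$ by at most $\beta^{-1}\log2$. By (A.3), we may therefore assume $\beta<\infty$.

(a) Condition on $W$ and put $R=\beta\lambda$. We have
$$
R\|P_W\sigma\|^2/2=\max_{y\in W,\ \|y\|\le R}\big[\langle y,\sigma\rangle-\|y\|^2/(2R)\big].
$$
Restricting $y$ to a $\gamma'$-net of this ball loses at most $\gamma'^2/(2R)$. For each grid value $m$, fix $h$ with $\Psi(h)-hm\le\beta G_\lambda(m)+\gamma'$. Then
$$
\sum_{m(\sigma)=m}e^{N\langle y,\sigma\rangle}\le e^{-Nhm}\prod_i2\cosh(h\xi_i+y_i)=\exp\Big(-Nhm+\sum_i\ell(h,y_i)+\sum_i\xi_ik_i\Big),
$$
where $k_i=\frac12\log[\cosh(h+y_i)/\cosh(h-y_i)]$ satisfies $|k_i|\le|y_i|$.

The last sum exceeds $\gamma'N$ with probability at most $e^{-\gamma'^2N/(2R^2)}$. For small $c_0$, a union bound covers the net and the grid. Since $\ell(h,y_i)-y_i^2/(2R)\le\Psi(h)$, we obtain
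$$
\beta G_W\le\beta G_\lambda+2\gamma'+\gamma'^2/(2R)+c_0\log(1+2R/\gamma').
$$
Choose first $\gamma'$ and then $c_0$ small.

(b) Write $G_\lambda(m)=p_1\tilde G(m_1)+p_2\tilde G(m_2)$, where $m=p_1m_1+p_2m_2$ is a convex combination. Let $\tau_j$ attain (A.2) at $m_j$. Let region 1 consist of the first $\lfloor p_1L\rfloor$ patches, and region 2 of the rest. With probability tending to one all partial sums of $\xi$ are $o(N)$. The sign of $\xi$ then halves each region, up to $o(N)$ sites.

On the half of region $j$ where $\xi_i=\pm1$, prescribe the mean $m_j\pm\tau_j$ for $\xi_i\sigma_i$. Changing the four prescribed numbers of agreements by $O(N/L)+o(N)$ makes them admissible integers with total overlap exactly $m$. By Stirling's formula, these configurations have entropy per site
$$
\tfrac12\sum_jp_j[\mathcal S(m_j+\tau_j)+\mathcal S(m_j-\tau_j)].
$$
Projecting onto the indicators of the two regions gives $\|P_V\sigma\|^2\ge\sum_jp_j\tau_j^2$. Both statements hold up to errors that vanish as $L,N\to\infty$, uniformly in $m$. This proves (b). ∎

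The second lemma rests on the ridge-regression form of the kernel; compare [6].

**Lemma 3.** *Let $t\in(0,\infty]$ and $\lambda=1+1/t$. For all $\sigma\in\mathbb R^N$,*
$$
\langle\sigma,J_t\sigma\rangle=\lambda\big(\|\sigma\|^2-D(\sigma)\big),\qquad D(\sigma)=\min_{u\in\mathbb R^K}\big\{\|\sigma-Xu\|^2+|u|^2/t\big\}.\tag{B.1}
$$
*Put $Q(x,\sigma)=\lambda\langle x,\sigma\rangle^2/(\|x\|^2+1/t)$, with $Q(0,\sigma)=0$. If $W$ contains $x^2,\dots,x^K$, then*
$$
Q(x^1,\sigma)\le\langle\sigma,J_t\sigma\rangle\le\lambda\|P_W\sigma\|^2+Q\big((1-P_W)x^1,\sigma\big).\tag{B.2}
$$

*Proof.* Completing the square gives (B.1). Restricting $u$ to multiples of $e_1$ gives the lower bound in (B.2). For the upper bound, evaluate the right side of
$$
D(\sigma)\ge\min_{u_1}\big\{\|(1-P_W)(\sigma-u_1x^1)\|^2+u_1^2/t\big\}.\qquad∎
$$

For every channel, $\mathbb E[x^\mu\mid\xi^\mu]=\bar a\xi^\mu$ with $\bar a=(1+\rho)^{-1/2}$, and $\mathbb E(x_i^\mu)^2=1$. Hence
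$$
\mathbb E\|x^\mu-\xi^\mu\|^2=2-2\bar a\le\rho.\tag{B.3}
$$

For the patch channel, $x_i^\mu=a_B^\mu\xi_i^\mu+g_B^\mu$ on the patch $B$. Here $M\sqrt\Gamma\,a_B^\mu$ is the number of copies and $M\sqrt\Gamma\,g_B^\mu$ is the sum of the painted signs. The pairs $(a,g)$ are i.i.d. and independent of $\Xi$. Put
$$
\omega=\frac{1-r}{M\Gamma}=\frac\rho{(1+r)(1+\rho)},\qquad\Lambda=\frac{K\omega}L,\qquad\Delta=X-\bar a\,\Xi .
$$
Then $\mathbb Eg=0$, $\mathbb Eg^2=\omega$, $\operatorname{Var}a=r\omega$ and $\mathbb Ea^2\le1$.

**Lemma 4.** *For the patch channel, with an absolute constant $C$, we have $\mathbb Ea^4\le C$ and*
$$
\mathbb E\big\|\Delta\Delta^T/N-\Lambda P_V\big\|_{\rm op}^2\le C\big[K\omega(\omega+1/M)+(K\omega/N)^2\big].
$$

*Proof.* The mean of $\Delta\Delta^T/N$ is $\Lambda P_V+(Kr\omega/N)I$. The columns of $\Delta$ are i.i.d., so the expected squared Frobenius distance from the mean is at most $K\,\mathbb E\Delta_{11}^4$.

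Up to a sign, $M\sqrt\Gamma\,\Delta_{11}$ is a sum of $M$ independent centered variables, each bounded by $2$ and of variance $1-r^2$. Since $M\Gamma\ge1$, this gives $\mathbb E\Delta_{11}^4\le8\omega/M+12\omega^2$. Finally, $\mathbb Ea^4\le\mathbb E(x_1^1)^4\le C$. ∎

## C Proof of Theorem 1

Call an event *likely* if its probability tends to one as $c\to0$, uniformly in the parameters that are still free.

**Statement 1.** Let $W=\operatorname{span}(x^2,\dots,x^K)$. It is independent of $\xi$, so $\mathbb E\|P_W\xi\|^2\le K/N$. Together with (B.3), this makes it likely that both $x^1$ and $(1-P_W)x^1$ lie within any prescribed distance of $\xi$. Since $Q(\xi,\sigma)=\langle\xi,\sigma\rangle^2$, (B.2) shows that for any $\gamma>0$ it is likely that
$$
\langle\xi,\sigma\rangle^2-\gamma\le\langle\sigma,J_t\sigma\rangle\le\langle\xi,\sigma\rangle^2+\lambda\|P_W\sigma\|^2+\gamma\qquad\text{whenever }\|\sigma\|=1.\tag{C.1}
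$$
Stirling's formula and Lemma 2(a) then give $\varphi_0-\gamma\le\mathcal A\le\varphi_\lambda+2\gamma$. The condition $t>t_c$ means $\lambda<\lambda_c$. By Lemma 1(b), for small $\delta$,
$$
2b:=\varphi_0(m_*)-\max_{\delta\le|m-m_*|\le2\delta}\varphi_\lambda(m)>0 .
$$
Take $\gamma=b/4$.

**Statement 2.** By (B.3), $\mathbb E\|X-\Xi\|_F^2\le NK\rho$. With (F1), it is likely that $\|\mathcal C-I\|_{\rm op}\le\gamma$. Since $(1+t)s/(1+ts)$ lies between $s$ and $1$, it follows that $\|J_t-J_\infty\|_{\rm op}\le\gamma$. Apply statement 1 at $t=\infty$, and halve its barrier.

**Statement 3.** We have $\Lambda\ge\min(K,K\rho)/(4L)$. So for fixed $L$, both $\Lambda$ and $N$ diverge as $c\to0$. The bound of Lemma 4, divided by $\Lambda^2$, is $O(L/\Lambda+L^2/N^2)$. Also $\|\Xi\|_{\rm op}=O(\sqrt N)$ by (F1). Hence, for all $K\le N$,
$$
\|J_0/\Lambda-P_V\|_{\rm op}\to0\quad\text{in probability}.\tag{C.2}
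$$

*The case $t=0$.* By (C.2), $\mathcal A(m)/\Lambda=\max_{m(\sigma)=m}\|P_V\sigma\|^2/2+o(1)$. Apply both parts of Lemma 2 with $\beta=\infty$, $\lambda=1$ and $\gamma=\delta/8$. The maximum is then within $\delta/8$ of $(1-|m|)/2$, so the archetype is $\delta$-lost.

*The case $0<t\le t_c$.* Now $\lambda=1+1/t\ge\lambda_c$. We choose, in this order, a small $\gamma$, the number $L_0$ of Lemma 2, a large $L$ and a small $c$. Constants in $O(\gamma)$ may depend on $t$ and $\varepsilon$. Since $t$ is finite, $Q(\cdot,\sigma)$ is globally Lipschitz, uniformly in $\|\sigma\|=1$.

*Step 1: bounds on the energy.* Write $x^1=y+z$, where $y_i=a^1_B\xi_i$ on $B$ and $z\in V$. Let $W=V+\operatorname{span}(x^2,\dots,x^K)$. This space is independent of the first class, so $\mathbb E\|P_Wy\|^2\le(K+L)/N$. We claim it is likely that, for all configurations,
$$
\lambda\|P_V\sigma\|^2+Q(y,\sigma)-\gamma\le\langle\sigma,J_t\sigma\rangle\le\lambda\|P_W\sigma\|^2+Q(y,\sigma)+\gamma.\tag{C.3}
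$$
The upper bound follows from (B.2), because $(1-P_W)x^1=y-P_Wy$.

For the lower bound, put $x'=(1-P_V)x^1=y-P_Vy$, and test (B.1) with
$$
u=u_1e_1+\frac{X^Tv}{N\Lambda},\qquad u_1=\frac{\langle x',\sigma\rangle}{\|x'\|^2+1/t},\qquad v=P_V(\sigma-u_1x^1).
$$
We have $|u_1|\le\sqrt t$, and $\sup_\sigma\|v\|$ is bounded in probability. By (C.2), $Xu=u_1x^1+v+o(1)$ and $|u-u_1e_1|^2=\langle v,J_0v\rangle/\Lambda^2=o(1)$. Hence
$$
D(\sigma)\le\|(1-P_V)(\sigma-u_1x^1)\|^2+u_1^2/t+o(1).
$$
This says $\langle\sigma,J_t\sigma\rangle\ge\lambda\|P_V\sigma\|^2+Q(x',\sigma)-o(1)$. Since $\|x'-y\|\le\|P_Wy\|$, (C.3) follows.

*Step 2: finitely many amplitudes.* Round each $a_B^1\le1/\gamma$ down to a multiple of $\gamma$, and replace larger values by $0$. As $\mathbb Ea^4\le C$, the mean square change is $O(\gamma^2)$. Group the patches by rounded value into at most $q=1+\gamma^{-2}$ regions. Merge every region with fewer than $L_0$ patches into the largest one, giving it the amplitude of that region. This changes the vector by at most $\gamma^{-1}\sqrt{qL_0/L}\le\gamma$.

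Call the resulting vector $\tilde y$. By the inequalities of Markov and Chebyshev, for large $L$ and with probability at least $1-\varepsilon/2$,
$$
\|y-\tilde y\|=O(\gamma),\qquad\|\tilde y\|^2\le1+O(\gamma).
$$
The regions are independent of $\xi$ and $W$, and each has at least $L_0$ patches.

Let region $j$ have relative size $p_j$ and amplitude $\tilde a_j$. Let $m_j$ be the mean of $\xi_i\sigma_i$ over it. Then $Q(\tilde y,\sigma)$ equals
$$
Q(\mathbf m)=\frac{\lambda\big(\sum_jp_j\tilde a_jm_j\big)^2}{\|\tilde y\|^2+1/t}\le\sum_jp_jm_j^2+O(\gamma),\tag{C.4}
$$
where the inequality is Cauchy–Schwarz.

Replacing $W$ by the direct sum of its restrictions to the regions can only increase $\|P_W\sigma\|$. At fixed $\mathbf m$, the partition functions of both sides of (C.3) then factorize over the regions. Each region has at least $N/L$ sites, so Lemma 2 applies to it when $c$ is small. There are at most $(N+1)^q$ attainable vectors $\mathbf m$. Therefore, uniformly on the grid,
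$$
\mathcal A(m)=\max_{\sum_jp_jm_j=m}F(\mathbf m)+O(\gamma),\qquad F(\mathbf m)=\tfrac12Q(\mathbf m)+\sum_jp_jG_\lambda(m_j),
$$
where the maximum runs over attainable vectors.

*Step 3: monotonicity.* Let $0\le m'\le m-\delta$, put $s=m'/m$, and let $\mathbf m$ be optimal for $m$. Since $Q(s\mathbf m)=s^2Q(\mathbf m)$, (C.4) gives
$$
F(s\mathbf m)-F(\mathbf m)\ge\sum_jp_j[\varphi_\lambda(sm_j)-\varphi_\lambda(m_j)]-O(\gamma).
$$
Every bracket is nonnegative, by evenness and Lemma 1(c). Moreover $\sum_jp_j(1-s)|m_j|\ge\delta$. So the regions with $(1-s)|m_j|\ge\delta/2$ have total weight at least $\delta/2$, and the sum is at least
$$
\frac\delta2\min\big\{\varphi_\lambda(x')-\varphi_\lambda(x):\ 0\le x'\le x-\delta/2,\ x\le1\big\}>0 .
$$
This number does not depend on $\gamma$. Moving each coordinate of $s\mathbf m$ by $O(L/N)$ makes it attainable, with total overlap $m'$. For small $\gamma$ we conclude that $\mathcal A(m')>\mathcal A(m)$. ∎

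## D Proof of Theorem 2

Put $k=\lfloor fN\rfloor$ and $W=\operatorname{span}(x^2,\dots,x^K)$. Let $X_-$ and $\Xi_-$ be the matrices without their first column. A subscript $S$ means that the coordinates outside $S$ are set to zero. The configurations to be considered are $\sigma=\xi-2\xi_S$ with $|S|=k$. The positive constants $c_1,\dots,c_4$ depend only on $\alpha$.

*Step 1: most of $W$ is far from sparse vectors.* We begin with a standard argument for Kashin-type subspaces; compare [20]. Apply (F2) to $\Xi_-$ with the rows in a set $T$ of size $2k$ deleted. For small $f$, a union bound shows that, with probability tending to one,
$$
\|(\Xi_-u)_{T^c}\|\ge2c_1|u|\qquad\text{for all }u\text{ and all }|T|\le2k .
$$

By (B.3) and Markov's inequality, with probability at least $1-\sqrt\rho$ the matrix $(X_--\Xi_-)/\sqrt N$ has at most $d=\sqrt\rho\,N/c_1^2$ singular values above $c_1$. Let $U$ be the span of its other right singular vectors, and put $W_0=X_-U$. Then $W=W_0\oplus W_1$ orthogonally, with $\dim W_1\le d$.

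For $w=X_-u$ with $u\in U$ we have $\|w_{T^c}\|\ge c_1|u|$, and $\|w\|\le C|u|$ by (F1). If $z$ is supported on $T$, then $\|z-w\|\ge(c_1/C)\|w\|$. Combining this with $\|z\|\le\|z-w\|+\|w\|$ gives
$$
\operatorname{dist}(z,W_0)\ge c_2\|z\|\qquad\text{for all }z\text{ with at most }2k\text{ nonzero entries}.\tag{D.1}
$$
From now on we condition on classes $2,\dots,K$ satisfying these properties.

*Step 2: no $\xi_S$ is close to $W$.* Put $\gamma=c_2\sqrt f/9$. Let $\mathcal Z$ consist of the vectors in $\{0,\pm1\}^N$ with exactly $k$ nonzero entries and distance at most $\gamma$ from $W$. Partition $\mathcal Z$ into at most $(3/\gamma)^d$ cells, within each of which the projections onto $W_1$ differ by at most $2\gamma$.

Two vectors in one cell satisfy $\operatorname{dist}(z-z',W_0)\le4\gamma$. By (D.1), they differ in at most $16\gamma^2N/c_2^2\le k/4$ coordinates.

Fix a representative of each cell. If some $\xi_S$ lies in a cell, then $\xi$ agrees with its representative on at least $3k/4$ of the $k$ nonzero entries. This has probability at most $e^{-k/8}$. For small $\rho$ we have $(3/\gamma)^de^{-k/8}\to0$. So, with probability tending to one,
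$$
\operatorname{dist}(\xi_S,W)>\gamma\qquad\text{for all }|S|=k.\tag{D.2}
$$

*Step 3: the remaining coordinates.* The restriction of $W$ to $S^c$ has codimension at least $(1-\alpha)N/2$. For small $f$, (F3) and a union bound over $S$ give, with probability tending to one,
$$
\|(\xi-w)_{S^c}\|\ge c_3:=\tfrac12\sqrt{1-\alpha}\qquad\text{for all }w\in W\text{ and }|S|=k.\tag{D.3}
$$

*Step 4: the barrier.* For real $s$ we have $\sigma-s\xi=(1-s)\xi-2\xi_S$. By (D.2) and (D.3),
$$
\operatorname{dist}(\sigma-s\xi,W)\ge\max\{c_3|1-s|,\ 2\gamma-|1-s|\}\ge c_4(\gamma+|1-s|),\qquad c_4=c_3/2 .
$$
With probability at least $1-\sqrt\rho$ we have $\|x^1-\xi\|\le\rho^{1/4}$. If $\rho^{1/4}\le c_4\gamma/2$, it follows that $\operatorname{dist}(\sigma-sx^1,W)\ge c_4\gamma/2$ for all $s$. Hence $D(\sigma)\ge c_4^2\gamma^2/4=:4b$.

On the other hand, $u=e_1$ gives $D(\xi)\le\sqrt\rho+1/t\le2b$ when $\sqrt\rho\le b$ and $t\ge t_0:=1/b$. By (B.1),
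$$
\mathcal H(\sigma)-\mathcal H(\xi)=\frac{N\lambda}2\,[D(\sigma)-D(\xi)]\ge bN.\qquad∎
$$

## E Proof of Theorem 3

Let $W=\operatorname{span}(x^2,\dots,x^K)$, $P=P_W$ and $q=\|P\sigma\|$. Here $\lambda=1+1/t<\lambda_d$.

By (C.1), the matrix $R=J_t-\xi\xi^T/N+\gamma I$ satisfies $0\preceq R\preceq\lambda P+2\gamma I$. Thus $\|R^{1/2}(1-P)\|_{\rm op}^2\le2\gamma$, and $\|R-PRP\|_{\rm op}=O(\sqrt\gamma)$. It follows that every configuration satisfies
$$
J_t\sigma=m\xi+w+O(\sqrt\gamma)\qquad\text{for some }w\in W\text{ with }\|w\|\le\lambda q,\tag{E.1}
$$
with the error measured in $\|\cdot\|$. Up to an error of the same order, the mean of the next configuration is, entry by entry,
$$
\tanh\beta(m\xi+w)=\xi\,\partial_h\ell(\beta m,\beta w)+\partial_y\ell(\beta m,\beta w).
$$

Consider the averages $\langle\xi,\partial_y\ell(\beta m,\beta w)\rangle$ and $\langle\xi,w'\,\partial_h\ell(\beta m,\beta w)\rangle$, for $|m|\le1$ and $w,w'\in W$ with $\|w\|\le\lambda$ and $\|w'\|\le1$. They are Lipschitz in $(m,w,w')$. At a fixed point, each exceeds $\gamma/2$ in modulus with probability at most $2e^{-\gamma^2N/8}$. A net with $(C/\gamma)^{2K+1}$ points makes it likely that they are all at most $\gamma$ in modulus.

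We also have $|\partial_y\ell(h,y)|\le\theta(h)|y|$ and $|\partial_h\ell(h,y)-\tanh h|\le y^2$. The thermal fluctuation of one update has mean square at most $K/N$ along $W$ and at most $1/N$ along $\xi$. Hence, for small $c$, each update satisfies
$$
q'\le\beta\lambda\,\theta(\beta m)\,q+O(\sqrt\gamma),\qquad|m'-\tanh\beta m|\le\beta^2\lambda^2q^2+O(\sqrt\gamma)\tag{E.2}
$$
with probability at least $1-\gamma$.

The function $\theta$ is continuous and decreasing on $[0,\infty)$. Choose $m_1\in(0,m_*)$ with $\beta\lambda\theta(\beta m_1)<1$, and then $q_1>0$ with $2\beta^2\lambda^2q_1^2<\tanh\beta m_1-m_1$. For small $\gamma$, (E.2) preserves the region $\{m\ge m_1,\ q\le q_1\}$.

Initially $q\le\sqrt{2(1-m_0)}+\|P\xi\|$, so the input lies in this region when $m_0$ is close to $1$. There $q$ decays geometrically to $O(\sqrt\gamma)$. The iterates of $m\mapsto\tanh\beta m$ converge to $m_*$ uniformly on $[m_1,1]$. Choosing first $n$ large and then $\gamma$ small therefore makes $q$ and $|m-m_*|$ as small as we wish after $n$ steps, with probability at least $1-n\gamma$. Now apply (E.1). ∎

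## F Proof of Theorem 4

All errors $o(1)$ are in probability and uniform in $\sigma$. For matrices they are in operator norm. In this regime $\bar a\to1$, $\omega=O(L/K)$ and $\Lambda\to(1-r)/(\kappa r^2)$.

*Step 1: the correlation matrix.* Lemma 4 gives $\Delta\Delta^T/N=\Lambda P_V+o(1)$. Put $Z=P_V\Delta$, and let $\Pi$ project onto its row space. Then
$$
X=\Xi+Z+o(\sqrt N),\qquad Z^TZ/N=\Lambda\Pi+o(1).
$$
The first column of $\Delta$ has norm $o(1)$, so $\Pi e_1=o(1)$.

The matrix $P_V\Xi\Xi^TP_V$ has mean $KP_V$ and Frobenius variance at most $3KL^2=o(K^2)$. Hence $\|P_V\Xi\|_{\rm op}=O(\sqrt K)$ and $\Xi^TZ/N=o(1)$. With (F1), we obtain $\mathcal C=I+\Lambda\Pi+o(1)$. Therefore
$$
\frac{1+t}{1+t\mathcal C}=I-\Pi+\frac{1+t}{1+t+t\Lambda}\,\Pi+o(1).
$$

*Step 2: the energy.* Write $X^T\sigma/N=me_1+v+v'+o(1)$, where
$$
v=(0,\langle\xi^2,\sigma\rangle,\dots,\langle\xi^K,\sigma\rangle),\qquad v'=Z^T\sigma/N .
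$$
We have $\Pi v'=v'$ and $|v'|^2=\Lambda\|P_V\sigma\|^2+o(1)$. Consequently
$$
\Big|\langle\sigma,J_t\sigma\rangle-m^2-\lambda_*\|P_V\sigma\|^2\Big|\le|v|^2+2\sqrt\Lambda\,\|P_V\sigma\|\,|v|+o(1),\tag{F.1}
$$
where
$$
\lambda_*=\lim\frac{(1+t)\Lambda}{1+t+t\Lambda}.
$$
The inequality $\lambda_*<2$ is equivalent to $(1-t)\lim\Lambda<2(1+t)$, that is, to $\kappa>\kappa_c(t)$. At $\sigma=\xi$ both $v$ and $P_V\xi$ are $o(1)$, so $\langle\xi,J_t\xi\rangle=1+o(1)$.

*Step 3: retrieval.* Let $\sigma=\xi-2\xi_S$ have overlap $1-s$ with $s\in[\delta,2\delta]$, so that $|S|=sN/2$. Lemma 2(a), with $\beta=\infty$ and $\lambda=1$, gives $\|P_V\sigma\|^2\le s+o(1)$.

For fixed $S$ and a fixed unit vector $u$, the sum $\sum_{i\in S}\xi_i(\Xi_-u)_i$ is sub-Gaussian with variance parameter $|S|$. There are at most $(2e/s)^{|S|}$ sets of this size, and the unit sphere has a $\frac12$-net with at most $5^K$ points. A union bound gives $|v|\le Cs\sqrt{\log(2e/s)}+o(1)$ for all these $\sigma$. By (F.1),
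$$
\langle\sigma,J_t\sigma\rangle\le1-(2-\lambda_*)s+O\big(s^{3/2}\sqrt{\log(1/s)}\big)+o(1).
$$
For $\lambda_*<2$ and small $\delta$, this proves statement 1.

*Step 4: escape.* Let $\sigma^k$ equal $+1$ on the first $k$ sites and $\xi$ elsewhere, and put $s=k/N$. Consecutive configurations differ by at most one flip. Uniformly in $k$,
$$
m(\sigma^k)=1-s+o(1),\qquad\|P_V\sigma^k\|^2\ge s-1/L .
$$
The vectors $v(\sigma^k)-v(\xi)$ form a martingale whose final mean square is at most $2K/N$. Doob's inequality gives $\max_k|v(\sigma^k)|=o(1)$. For $\lambda_*\ge2$, (F.1) yields
$$
\langle\sigma^k,J_t\sigma^k\rangle\ge(1-s)^2+2s-o(1)=1+s^2-o(1).
$$
This proves statement 2. ∎
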